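# A SQUARE-ROOT LAW FOR STATIC ATTENTION BELOW CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much decoder sensitivity makes up for a shortage of attention reads? Anonymous (2027) proved that coverage of $D$ prototypes by $K<D$ static reads requires decoder–value sensitivity $C=\Omega(T/K)$ at length $T$. We raise this bound to $\Omega(T/\sqrt K)$ and show that the new exponent is optimal. For equidistant prototypes and prototype sequences of length at most $T$, we determine the limiting minimax error for all $K<D$. It is governed by the least coherence of $D$ nonnegative unit vectors in $\mathbb R^K$, which equals $1/\sqrt K$ when $D=K+1$. For continuous tokens in dimension $d\le\log_2K$, the worst-case error over prototype sets stays at order $K^{-2/d}$ until $C$ reaches order $TK^{-1/2-2/d}$, and then vanishes. Positional scores lower this critical sensitivity to order $TK^{-1-2/d}$. They do not move the capacity threshold $K\ge D$ or its fault-tolerant counterpart. Under $s$ hidden whole-head corruptions and below fault-tolerant capacity, the factor $\sqrt K$ becomes $g=\min\{\sqrt{2K},K/(2s+1)\}$. This is tight up to constants when there are at least $8(2s+1)$ heads and $D$ is polynomial in $g$.

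## 1 INTRODUCTION

Pooling with fixed queries compresses a long input into a few softmax averages (Lee et al., 2019; Jaegle et al., 2021). Recent theory treats the number of these averages as a resource that width cannot cheaply replace (Yu et al., 2026; Hsu & Xu, 2026; Rajaraman et al., 2026). For quadratic coverage of $D$ prototypes, Anonymous (2027) located the threshold: bounded sensitivity gives small error at every length exactly when there are $K\ge D$ reads. At a finite length, however, a sufficiently sensitive decoder succeeds with fewer. *What is the exchange rate between reads and sensitivity?*

**What the known threshold leaves open.** Let $\gamma$ be the prototype separation and $C$ the sensitivity budget. Theorem 3.1 of Anonymous (2027) states that, for $K<D\le T$, the worst error satisfies

$$\mathcal E_T\ge\frac12\left[\gamma-\frac{C}{2+\lfloor (T-D)/K\rfloor}\right]_+. \tag{1}$$

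No construction matching its dependence on $K$ is given. The exact frontiers in that paper use witnesses whose background types have equal counts, and such backgrounds need not be the hardest at a given length. Equation (1) also says nothing about errors above $\gamma/2$ or about scores that depend on position.

We prove that the same models satisfy

$$\boxed{\;\mathcal E_T\ge\frac12\left[\gamma-\frac{C(\sqrt K+1)}{T-D+1}\right]_+.\;}$$

For $T\gg D$, this raises the required sensitivity by a factor of about $\sqrt K$. On prototype sequences with $D=K+1$ equidistant types, a construction matches the bound with $\sqrt K$ in place of $\sqrt K+1$, up to lower-order terms in $T$. Thus both the exponent and, as $K$ grows, the leading constant are optimal there.

**How far the result reaches.** Every lower bound allows unbounded scores, any finite value width, a joint nonlinear decoder and retuning for each $T$. The square root is also the correct rate on the full continuous domain, in the worst case over prototype sets. The earlier rate $T/K$ turns out to be sharp for a larger class, namely models with positional scores.

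**Contributions.**

(i) **The sharp penalty below capacity.** We replace $T/K$ by $T/\sqrt K$ and identify the limiting minimax error with a spherical packing quantity (Theorem 3.1).

(ii) **Matching laws for continuous tokens.** Bounded sensitivity gives error $O(K^{-2/d})$ for any number of prototypes. We determine, up to absolute constants, the sensitivity that removes this error (Theorem 3.2).

(iii) **Positions and faults.** Positional scores save a factor of order $\sqrt K$ in sensitivity but save no reads or heads (Theorem 3.3 and Corollary 3.5). The square-root law extends to whole-head faults (Theorem 3.4).

## 2 Static reads and the sensitivity budget

We use the task and model of Anonymous (2027). For distinct prototypes $a_1,\dots,a_D\in[0,1]^d$ with $D\ge2$, and $X=(x_1,\dots,x_T)\in([0,1]^d)^T$, put

$$f_i(x)=\|x-a_i\|_2^2/d,\qquad H(X)=\max_i\min_t f_i(x_t),\qquad \gamma=\min_{i\ne l}f_i(a_l).$$

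A *position-free* model with $K$ reads is

$$A_j(X)=\frac{\sum_t e^{s_j(x_t)}v_j(x_t)}{\sum_t e^{s_j(x_t)}},\qquad \widehat H(X)=G(A_1(X),\dots,A_K(X)). \tag{2}$$

A *positional* model uses maps $s_j(x_t,t)$ and $v_j(x_t,t)$ instead. Models are position-free unless stated otherwise.

Scores are real numbers. The values of each read form a set of diameter at most $V$ in a finite-dimensional normed space. The decoder $G$ is $L$-Lipschitz for $\|z\|=\max_j\|z_j\|$ on the product of their convex hulls. The budget constraint is $LV\le C$, and $\mathcal E_T=\sup_X|\widehat H(X)-H(X)|$. The *mass* of a token in a read is its softmax weight.

**Prototype inputs.** Let $\mathcal P_T$ be the set of prototype sequences of length $T$, and $\mathcal P_{\le T}$ the set of nonempty ones of length at most $T$. Prototypes are *equidistant* if $f_i(a_l)=\gamma$ for all $i\ne l$. On these sequences, $H$ is then $0$ if every type occurs and $\gamma$ otherwise. Write $\mathcal E^*(\mathcal P)$ for the infimum, over admissible models, of the worst error on $\mathcal P$.

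Our bounds use two quantities:

$$\Psi(u)=\tfrac12[\gamma-C/u]_+,\qquad \mu(K,D)=\min_{\substack{\xi_1,\dots,\xi_D\in\mathbb R_{\ge0}^K\\ \|\xi_i\|_2=1}}\ \max_{i\ne l}\langle\xi_i,\xi_l\rangle. \tag{3}$$

The first is the error forced when a decisive token has mass at most $1/u$ in every read. The second is the least coherence of a spherical code in the nonnegative orthant.

## 3 Sharp laws below capacity

### 3.1 How much sensitivity do missing reads cost?

**Theorem 3.1 (Square-root law).** *Let $1\le K<D\le T$ and $\mu=\mu(K,D)$.*

*(a) We have $\mu\ge1/\sqrt K$, with equality if $D=K+1$. For $K\ge2$,*

$$\mu\le\frac{8\log D}{\sqrt K\,\log K}. \tag{4}$$

*(b) For every prototype set and every model in Equation (2),*

$$\mathcal E_T\ge\Psi\Big(1+\frac{T-D+1}{\Lambda}\Big),\qquad \Lambda=1+\frac{1-1/K}{\mu}\le\sqrt K+1-\frac1{\sqrt K}. \tag{5}$$

*The bound is witnessed on $\mathcal P_T$.*

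*(c) For equidistant prototypes,*

$$\Psi\big(1+\mu(T-D+1)\big)\le\mathcal E^*(\mathcal P_{\le T})\le\Psi\big(1+\mu(T-1)\big). \tag{6}$$

*In particular, if $T\to\infty$ and $C/T\to\kappa$, then*

$$\boxed{\;\mathcal E^*(\mathcal P_{\le T})\longrightarrow\tfrac12\big[\gamma-\kappa/\mu(K,D)\big]_+.\;}$$

The upper bound in (6) also applies to $\mathcal P_T$. Hence, at a single long length, the best saving in sensitivity relative to one uniform read lies between $1/\mu$ and $1/\mu+1$. This saving is $\Theta(\sqrt K)$ whenever $K<D\le K^{O(1)}$.

**Why a square root appears.** The proof of (1) divides the background among the top-scoring types of the $K$ reads. We choose the background by a linear program, so that one repeated type can dilute several reads. If every type is expensive to hide, each has a dual certificate. The coordinatewise geometric means of the certificates and the attention weights are nonnegative unit vectors with small inner products. Their coordinatewise squares lie in a simplex of dimension $K-1$, where Radon's theorem forces an overlap. Conversely, the entries of any nonnegative spherical code can serve as attention weights. Appendix A contains the proof.

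### 3.2 On continuous tokens, the error has a plateau and then vanishes

With many prototypes, $\gamma$ is small and the range of errors below $\gamma/2$ is narrow. The next theorem does not refer to $\gamma$, and its upper bounds do not depend on $D$.

**Theorem 3.2 (Continuous-token law).** *Let $d,K,T\ge1$ and $\rho=K^{-2/d}$. Infima are over $K$-read models with budget $C$.*

*(a) If $C\ge1$, every prototype set has $\inf\mathcal E_T\le\frac12\lfloor K^{1/d}\rfloor^{-2}\le2\rho$.*

*(b) There is an absolute constant $c_*$ such that, if $K\ge2^d$ and $C\ge2+c_*\rho T/\sqrt K$, every prototype set has $\inf\mathcal E_T=0$.*

*(c) There are $K+1$ prototypes for which $T\ge2K$ and $C\le\rho T/(144\sqrt K)$ imply $\inf\mathcal E_T\ge\rho/72$.*

Thus the worst-case length-uniform error at bounded sensitivity is $\Theta(K^{-2/d})$, with constants independent of dimension. For $K\ge2^d$ and long inputs, it keeps this order until $C$ is of order $TK^{-1/2-2/d}$. A further constant factor in $C$ makes it arbitrarily small.

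**Mechanism.** Place Gibbs reads on a regular grid. For a prototype $a$ with nearest token $x$, use the read centered closest to the *midpoint* of $a$ and $x$. Its excess squared distance is then quadratic in the grid spacing. Smaller differences in $H$ reveal themselves through the occupancy of finer cells. We detect occupancy with one spherical code per scale, and the numbers of reads form a geometric series (Appendix B).

### 3.3 What positional scores can buy

**Theorem 3.3 (Positional law).** *Consider positional models, and put $T'=T-5KD\sqrt T$.*

*(a) Suppose $T'>0$. If $K\le D-2$, then $\mathcal E_T\ge\Psi(T'/K)$. If $K=D-1$, then $\mathcal E_T\ge\Psi(T'/(2K))$. Both bounds are witnessed on $\mathcal P_T$.*

*(b) For equidistant prototypes, $\mathcal E^*(\mathcal P_T)\le\Psi(\lceil T/K\rceil)$. Hence, for $K\le D-2$, $T\to\infty$ and $C/T\to\kappa$,*

$$\mathcal E^*(\mathcal P_T)\longrightarrow\tfrac12[\gamma-\kappa K]_+.$$

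*(c) Let $\rho=K^{-2/d}$. If $C\ge2+102\rho T/K$, every prototype set has $\inf\mathcal E_T=0$. There are $K+2$ prototypes for which $T\ge100K^2(K+2)^2$ and $C\le\rho T/(288K)$ imply $\inf\mathcal E_T\ge\rho/288$.*

The construction gives each read its own block of positions. In the converse, repeating a type need not dilute anything, because its weights can differ arbitrarily between positions. We cap the largest weights and maximize the product of the $K$ softmax denominators over fractional backgrounds. Some maximizer omits a type. Its optimality condition locates a position where that type can be inserted with little mass (Appendix C).

### 3.4 When heads fail: the cost of too few replicas

Arrange the reads into $h$ heads of $R$ reads each, so that $K=hR$. As in Anonymous (2027), consider two adversaries. One erases at most $s$ heads and reveals which; for it, set $q=s+1$. The other secretly overwrites at most $s$ heads with arbitrary vectors; for it, set $q=2s+1$. Decoders are globally Lipschitz, and may depend on a revealed erasure pattern. Errors in this subsection include the worst fault.

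**Theorem 3.4 (Grouped-fault law).** *Let $h\ge q$, $K<qD$, $T\ge D$ and $g=\min\{\sqrt{2K},K/q\}$.*

*(a) Every position-free model satisfies, with witnesses in $\mathcal P_T$,*

$$\mathcal E_T\ge\Psi\Big(1+\frac{T-D+1}{g+1}\Big).$$

*(b) For equidistant prototypes and $h\ge8q$, some position-free model has error on $\mathcal P_{\le T}$ at most*

$$\Psi\Big(1+\frac{400\,T\log D}{g\log g}\Big).$$

*(c) If $T'=T-5KD\sqrt T>0$, every positional model has $\mathcal E_T\ge\Psi(T'/(2KD))$.*

For $h\ge8q$ and $D\le g^{O(1)}$, the critical sensitivity on long equidistant-prototype inputs is therefore $\Theta(\gamma T/g)$. In this range, tolerating order $\sqrt K$ faults costs only a constant factor. Beyond that, the cost is linear in the number of faults.

Part (c) extends both resource thresholds of Anonymous (2027) to positional models.

**Corollary 3.5.** *Fix any prototypes, $h$, $R$, $s\ge0$ and $0<\varepsilon<\gamma/2$. Positional models can achieve $\mathcal E_T\le\varepsilon$ for all large $T$ with budgets $C_T=o(T)$ if and only if $h\ge q$ and $hR\ge qD$. In that case, position-free models with $C=1$ suffice.*

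Appendix D proves both statements.

## 4 Relation to prior theory

**Reads and heads.** Anonymous (2027) is the closest work. The model, the fault conventions, the common-background comparison, the Gibbs estimate and the replicated order-statistic readout all come from that paper. Yu et al. (2026) allow positional embeddings and prove parameter lower bounds for retrieval with too few heads. Their exponent weakens as the width grows, whereas our bounds are independent of width. Hsu & Xu (2026) and Rajaraman et al. (2026) prove head lower bounds for linear or polynomial readouts, which are different restrictions from a sensitivity budget. The fading influence of a single token was studied by Hahn (2020) and Veličković et al. (2025).

**Cover-free families and codes.** Our covering program is a weighted, fractional relative of a problem of Erdős et al. (1985). Huang & Liu (2026) proved their conjecture asymptotically, and Hu & Zhang (2026) proved its strong form: an $r$-cover-free family of more than $K$ subsets of a $K$-set has $K\ge(r+1)^2$. For weights in $\{0,1\}$, this already gives an integral cover by at most $\lfloor\sqrt K\rfloor$ columns, and we claim nothing new in that case. Softmax weights are arbitrary positive numbers, for which the optimal fractional cost at $D=K+1$ is $\sqrt K$ without rounding. Our proofs do not use these theorems.

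The Radon step is a form of the classical argument for vectors at obtuse angles (Rankin, 1955). Nonnegativity matters here, since the bound of Welch (1974) gives only $1/K$ at $D=K+1$. The polynomial codes are those of Kautz & Singleton (1964), also used by DeVore (2007).

**Geometry and convexity.** Obtaining quadratic accuracy from the nearest points to a net goes back to Dudley (1974) and Bronshteyn & Ivanov (1975). Our midpoint estimate adapts that idea. Cell-occupancy encodings appear in Qi et al. (2017), and our general decoders use the extension formula of McShane (1934). The positional converse combines an optimality condition of Kiefer–Wolfowitz (1960) type with Shapley–Folkman rounding (Starr, 1969).

**Limits.** At a single fixed length, the saving in Theorem 3.1 is determined only within an additive one. We do not evaluate $\mu(K,D)$ up to constants for superpolynomial $D$. Theorem 3.2 is sharp in the worst case over prototype sets, not for each set, and its constructions use wide values. A factor of two remains for positional models at $K=D-1$. The matching fault construction assumes $h\ge8q$. All results concern one pooling round.

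**Conclusion.** Below capacity, $K$ position-free reads reduce the required sensitivity by a factor of at most about $\sqrt K$, and spherical codes attain this rate. Positions raise the factor to order $K$. In both cases the sensitivity must grow linearly with length until the read and head thresholds are met.

## A Proof of the square-root law

All constructions in the appendices use the infinity norm on values and have $V\le1$.

**Two standard reductions.** A *hiding pair* consists of two prototype sequences with a common background that contains every type except one type $i$. At the single remaining position, $X^+$ has $a_i$. The sequence $X^-$ has some $a_b$ with $b\ne i$ there, or consists of the background alone.

**Lemma A.1.** *If the tokens at the remaining position have mass at most $1/u$ in every read, the error on $X^+$ or $X^-$ is at least $\Psi(u)$.*

*Proof.* Fix a read. Let $\bar v$ be its background average, and let the two tokens have values $v,v'$ and masses $\alpha,\alpha'$. An absent token has mass zero. By symmetry assume $\alpha\ge\alpha'$. The two pooled values differ by $\alpha'(v-v')+(\alpha-\alpha')(v-\bar v)$, which has norm at most $V/u$. The predictions therefore differ by at most $C/u$, while $H(X^+)=0$ and $H(X^-)\ge\gamma$. □

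**Lemma A.2.** *Let the prototypes be equidistant and $V\le1$. Suppose a 1-Lipschitz function $\varphi$ of the reads is $0$ on sequences that miss a type and at least $1/u$ on sequences containing all types. Then some $C$-Lipschitz decoder has error at most $\Psi(u)$ on these sequences.*

*Proof.* Put $\ell=\min\{C,\gamma u\}$ and $e=(\gamma-\ell/u)/2=\Psi(u)$. The decoder $\max\{e,\gamma-e-\ell\varphi\}$ equals $\gamma-e$ in the first case and $e$ in the second. □

**Part (a).** Take $K+1$ nonnegative unit vectors $\xi_i\in\mathbb R^K$ and set $P_{ij}=\xi_{ij}^2$. The $P_i$ are probability vectors, so they lie in an affine space of dimension $K-1$. Radon's theorem gives disjoint index sets $I,I'$ and convex combinations

$$P=\sum_{i\in I}\nu_iP_i=\sum_{l\in I'}\nu'_lP_l.$$

It follows that

$$\sum_{i\in I,\,l\in I'}\nu_i\nu'_l\langle P_i,P_l\rangle=\|P\|_2^2\ge1/K.$$

Some pair $i\ne l$ thus has $\langle P_i,P_l\rangle\ge1/K$. By nonnegativity, $\langle\xi_i,\xi_l\rangle^2\ge\langle P_i,P_l\rangle$, so $\mu\ge1/\sqrt K$. For $D=K+1$, the vectors $e_1,\dots,e_K,\mathbf 1/\sqrt K$ attain equality.

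The right side of (4) exceeds one for $K=2,3$. For $K\ge4$, Bertrand's postulate gives a prime $p\in(\sqrt K/2,\sqrt K]$. Let $k=\lceil\log_pD\rceil$ and choose $D$ distinct polynomials of degree less than $k$ over $\mathbb F_p$. Their graphs are $p$-element subsets of $\mathbb F_p^2$, and any two meet in at most $k-1$ points. The normalized indicator vectors have dimension $p^2\le K$ and coherence at most

$$\frac{k-1}{p}\le\frac{\log D}{p\log p}.$$

Since $K<4p^2\le p^4$, we have $\log p\ge\frac14\log K$. This proves (4). □

**From weights to a cheap cover.** Write $w_{jl}=e^{s_j(a_l)}>0$. For each type $i$, define

$$\tau_i=\min\Big\{\sum_{l\ne i}c_l:\ c_l\ge0,\ \ \sum_{l\ne i}c_lw_{jl}\ge w_{ji}\ \text{ for all }j\Big\}. \tag{7}$$

Each $\tau_i$ is positive and finite. Put $\tau=\min_i\tau_i$.

**Lemma A.3.** $\tau\le1/\mu(K,D)$.

*Proof.* Divide an optimal dual solution of (7) by $\tau_i$. This gives $y_i\in\mathbb R^K_{\ge0}$ with

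$$\sum_jy_{ij}w_{ji}=1,\qquad \sum_jy_{ij}w_{jl}\le1/\tau\quad(l\ne i). \tag{8}$$

The vectors with entries $\xi_{ij}=\sqrt{y_{ij}w_{ji}}$ are nonnegative and have unit norm. For $i\ne l$, Cauchy–Schwarz and (8) give

$$\langle\xi_i,\xi_l\rangle=\sum_j\sqrt{y_{ij}w_{jl}}\,\sqrt{y_{lj}w_{ji}}\le1/\tau.$$

Hence $\mu\le1/\tau$. □

**From a cover to a background.**

**Lemma A.4.** *Let $(c_l)_{l\ne i}$ be nonnegative with $0<\sum_lc_l\le B$, and put $\lambda=(T-D+1)/B$. There is a background of length $T-1$, containing exactly the types other than $i$, whose softmax denominator in each read $j$ is at least $\lambda\sum_{l\ne i}c_lw_{jl}$.*

*Proof.* Use $n_l=\max\{1,\lceil\lambda c_l\rceil\}$ copies of each type $l\ne i$. Then $n_l\le\lambda c_l+1$, with strict inequality when $c_l>0$. Thus $\sum_ln_l<\lambda B+D-1=T$. Pad to length $T-1$ with any type other than $i$. □

**Part (b).** Choose $i$ with $\tau_i=\tau$, and an optimal vertex $c$ of (7). Apart from nonnegativity there are $K$ constraints, so $c$ has at most $K$ positive entries. Its largest entry $c_b$ is therefore at least $\tau/K$. Replace $c_b$ by $\max\{c_b,1\}$. Because $\tau\le1/\mu\le K$, the new total is at most

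$$\max\{\tau,\ 1+(1-1/K)\tau\}=1+(1-1/K)\tau\le\Lambda.$$

Now $\sum_{l\ne i}c_lw_{jl}\ge\max\{w_{ji},w_{jb}\}$ for every $j$. Apply Lemma A.4 with $B=\Lambda$. An appended $a_i$ or $a_b$ has mass at most $1/(1+\lambda)$ in each read, and Lemma A.1 gives (5). □

**From a code to attention weights.**

**Lemma A.5.** *Let $\xi_1,\dots,\xi_N\in\mathbb R^K$ be strictly positive unit vectors with pairwise inner products at most $\mu'$. Divide the tokens into $N$ classes, and give class $l$ the score $\log\xi_{lj}$ in read $j$. In any sequence of length at most $T$, each class that occurs has total mass at least $1/(1+\mu'(T-1))$ in some read.*

*Proof.* Let $n_l$ be the class counts, with $n_i\ge1$. Let $\alpha$ be the largest total mass of class $i$ over the reads. Then $n_i\xi_{ij}\le\alpha\sum_ln_l\xi_{lj}$ for each $j$. Multiplying by $\xi_{ij}$ and summing over $j$ gives $n_i\le\alpha\,(n_i+\mu'(T-n_i))$. The claim follows from $n_i\ge1$. □

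**Part (c).** For the lower bound, apply Lemma A.4 with $B=1/\mu$ to an unmodified cover of cost $\tau$. Compare the background alone with the background followed by $a_i$. The appended token has mass at most $1/(1+\mu(T-D+1))$, so Lemma A.1 applies.

For the upper bound, fix $\mu'>\mu$. Perturb and renormalize an optimal code so that it is strictly positive with coherence at most $\mu'$. Use the scores of Lemma A.5 and the values $v_j(a_l)=e_l$. Coordinate $z_{ji}$ of read $j$ is then the total mass of type $i$. The statistic $\varphi(z)=\min_i\max_jz_{ji}$ satisfies Lemma A.2 with $u=1+\mu'(T-1)$. Let $\mu'\downarrow\mu$. □

## B Proof of the continuous-token law

**A grid estimate.** Divide the cube into $m^d$ equal cells. For each cell center $\omega$, use one read with score $-\beta\|x-\omega\|_2^2/d$ and value $(f_1(x),\dots,f_D(x))\in[0,1]^D$. The function $M(z)=\max_i\min_\omega z_{\omega i}$ is 1-Lipschitz.

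**Lemma B.1.** *For all $X$ of length $T$, we have $0\le M(A(X))-H(X)\le m^{-2}+2(\log T)/\beta$.*

*Proof.* Each $z_{\omega i}$ is an average of the numbers $f_i(x_t)$, which gives the left inequality.

For the right inequality, fix $a=a_i$ and a token $x$ of $X$ nearest to $a$. Let $\omega$ be a center nearest to $(x+a)/2$, and put $\zeta=\omega-(x+a)/2$. Then $\|\zeta\|_2^2\le d/(4m^2)$. For every $y$, expanding the squares gives

$$
\begin{aligned}
&\|y-a\|_2^2-\|x-a\|_2^2-2\big(\|y-\omega\|_2^2-\|x-\omega\|_2^2\big)\\
&\qquad=4\langle y-x,\zeta\rangle-\|y-x\|_2^2\le4\|\zeta\|_2^2\le d/m^2.
\end{aligned}\tag{9}
$$

Let $E_t=\|x_t-\omega\|_2^2/d$, and let $\alpha_t\propto e^{-\beta E_t}$ be the masses in read $\omega$. Their entropy is at most $\log T$, so

$$\beta\sum_t\alpha_tE_t=-\sum_t\alpha_t\log\alpha_t-\log\sum_te^{-\beta E_t}\le\log T+\beta\|x-\omega\|_2^2/d.$$

Average (9) over $y=x_t$ with weights $\alpha_t$ and divide by $d$. This yields $z_{\omega i}\le f_i(x)+m^{-2}+2(\log T)/\beta$. Now maximize over $i$. □

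**Part (a).** Take $m=\lfloor K^{1/d}\rfloor\ge K^{1/d}/2$. Use the decoder $M-1/(2m^2)$ and let $\beta\to\infty$. □

**It suffices to separate pairs.** Suppose an encoder with $V\le1$ satisfies

$$|H(X)-H(X')|\le C\,\|A(X)-A(X')\|\quad\text{whenever }|H(X)-H(X')|>2e. \tag{10}$$

Define $G(z)=\sup_X\{H(X)-e-C\|z-A(X)\|\}$. This function is $C$-Lipschitz. At $z=A(X')$, the term $X=X'$ equals $H(X')-e$, and every term is at most $H(X')+e$. So $G$ has error at most $e$.

**A difference in coverage gives a difference in occupancy.** Let $\delta=H(X')-H(X)>0$, and note that $\delta\le1$. Choose $i$ attaining $H(X')$, and a token $x$ of $X$ with $f_i(x)\le H(X)$. Every token $x'$ of $X'$ has $f_i(x')\ge f_i(x)+\delta$. Since $f_i$ is 2-Lipschitz for the infinity norm on the cube, $\|x-x'\|_\infty\ge\delta/2$. We obtain:

(∗) In any partition into cubes of side less than $\delta/2$, some cell contains a token of $X$ and no token of $X'$.

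**Part (b).** Fix $e>0$. We verify (10) with $c_*=2^{30}$, a constant we have not optimized.

Reserve one *uniform read*. Its scores are zero, and its value is the one-hot indicator of the token's cell in a partition of side at most $e$. By (∗), it separates every pair with $\delta>2e$ by at least $1/T$. If $K<2^{12}$, then $c_*\rho/\sqrt K\ge c_*K^{-5/2}\ge1$. Hence $C\ge T$, and this read suffices. From now on assume $K\ge2^{12}$.

*Large differences.* Use the grid reads with $m=\lfloor(K/2)^{1/d}\rfloor\ge K^{1/d}/4$. There are at most $K/2$ of them. For large $\beta$, the upper bound in Lemma B.1 is at most $17\rho$. If $\delta\ge34\rho$, the values of $M$ on the two inputs differ by at least $\delta-17\rho\ge\delta/2$. Since $M$ is 1-Lipschitz and $C\ge2$, (10) holds.

*Intermediate differences.* Let $J=\lfloor\log_2\sqrt K\rfloor$. For $1\le k\le J$, define

$$\delta_k=34\rho\,2^{-k},\qquad n_k=\lceil2^k/\rho\rceil,\qquad K_k=\lfloor K2^{-k-2}\rfloor.$$

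The partition into cubes of side $1/n_k<\delta_k/2$ has

$$n_k^d\le2^{(k+1)d}K^2\le K^{k+3}$$

cells, where we used $2^d\le K$. Also $K_k\ge K2^{-k-3}\ge\sqrt K/8\ge K^{1/4}$. Equation (4) gives

$$\mu(K_k,K^{k+3})\le\frac{32(k+3)}{\sqrt{K_k}}<\mu_k:=\frac{100(k+3)2^{k/2}}{\sqrt K}.$$

The cells can therefore be assigned strictly positive unit vectors in $\mathbb R^{K_k}$ with coherence at most $\mu_k$. Use $K_k$ reads with the scores of Lemma A.5 and one-hot cell values.

Suppose $\delta_k\le\delta<2\delta_k$. By (∗) and Lemma A.5, one of these reads separates the pair by at least $1/(1+\mu_kT)$. Since $(k+3)2^{-k/2}\le3$,

$$\delta(1+\mu_kT)\le1+2\delta_k\mu_kT\le1+20400\,\rho T/\sqrt K\le C.$$

Thus (10) holds.

*Small differences.* If $2e<\delta<\delta_J$, then $\delta T\le68\rho T/\sqrt K\le C$. The uniform read gives (10).

These cases cover all $\delta>2e$. The number of reads is at most $K/2+K/4+1\le K$. Since $e$ was arbitrary, the infimum is zero. □

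**Part (c).** The Euclidean unit ball has volume less than $(2\pi \mathrm e/d)^{d/2}$, where $\mathrm e$ is Euler's number. As $2\pi\mathrm e<18$, a ball of radius $\sqrt{d\rho/18}$ has volume less than $\rho^{d/2}=1/K$. No $K$ such balls cover the cube. Greedy selection therefore gives $K+1$ prototypes with $\gamma\ge\rho/18$.

For $T\ge2K$, we have $(T-K)/\Lambda\ge T/(4\sqrt K)$. Equation (5) now gives

$$\mathcal E_T\ge\tfrac12\big(\rho/18-4C\sqrt K/T\big)\ge\rho/72.\qquad\square$$

## C Proof of the positional law

**Capping the weights.** Assume $T'>0$. Let $m=\lceil\sqrt T\rceil\le2\sqrt T$, and let $F$ be the set of the first $T-D$ positions. Then $|F|-KDm\ge T-3KD\sqrt T>0$.

For each read $j$ and type $l$, let $\theta_{jl}$ be the $m$th largest of the numbers $e^{s_j(a_l,t)}$, $t\in F$. Define

$$w_j(l,t)=\min\{e^{s_j(a_l,t)},\theta_{jl}\},\qquad \bar w_{jl}=\sum_{t\in F}w_j(l,t).$$

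At least $m$ terms of this sum equal $\theta_{jl}$, so

$$w_j(l,t)\le\bar w_{jl}/m. \tag{11}$$

Call $t\in F$ *clean* if capping changes none of its weights. There are at least $|F|-KDm$ clean positions.

A *fractional filling* with types in $S$ assigns a probability vector $(\pi_{tl})_{l\in S}$ to every $t\in F$. Its denominators are $Z_j(\pi)=\sum_{t,l}\pi_{tl}w_j(l,t)>0$. It is *integral* if every position receives a single type.

**Lemma C.1.** *Let $\mathcal J$ be a nonempty set of reads, $S$ a set of types, $i\notin S$ and $b\ne i$. Let $Z=Z(\pi)$ for a fractional filling with types in $S$. Suppose that*

$$\bar w_{jl}\le DZ_j\quad(j\in\mathcal J,\ l\in S),\qquad \sum_{t\in F}\ \max_{l\in\{i,b\}}\ \sum_{j\in\mathcal J}\frac{w_j(l,t)}{Z_j}\le N. \tag{12}$$

*Then there is a hiding pair in $\mathcal P_T$ whose differing tokens $a_i,a_b$ have mass at most $N/T'$ in every read of $\mathcal J$.*

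*Proof.* Averaging the second condition over clean positions gives a clean $t_*$ with

$$e^{s_j(a_l,t_*)}\le\frac{NZ_j}{|F|-KDm}\qquad(j\in\mathcal J,\ l\in\{i,b\}). \tag{13}$$

Consider the fractional fillings with types in $S$ that have the same denominators $Z_j$ for $j\in\mathcal J$. They form a nonempty polytope defined by nonnegativity and at most $|F|+K$ equations. A vertex has at most $|F|+K$ positive entries. Each position has at least one, so at most $K$ positions are split between types.

Build the background from this vertex, leaving $t_*$ open. Give every other unsplit position its type, and every other split position any type in $S$. Fill the last $D$ positions with types other than $i$, using each at least once.

By (11) and (12), one position contributes at most $DZ_j/m$ to $Z_j$. We lose at most the contributions of $t_*$ and the split positions, and true weights are at least capped weights. The true background denominator is therefore at least $Z_j(1-(K+1)D/m)$. This is positive because $T'>0$. Finally,

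$$(|F|-KDm)\Big(1-\frac{(K+1)D}{m}\Big)\ge T-D-KDm-\frac{T(K+1)D}{m}\ge T'.$$

Combining this with (13) proves the lemma. □

**Part (a).** First let $K\le D-2$ and set $b=D$. For $1\le l\le K+1$, let $\mathcal F_l$ be the set of integral fillings that use only types $l$ and $b$. Let $Q\subset\mathbb R^K_{>0}$ be the convex hull of the finitely many points $Z(\sigma)$, $\sigma\in\bigcup_l\mathcal F_l$. Choose $Z\in Q$ maximizing $\sum_j\log Z_j$. Differentiating in the direction of $Z(\sigma)$ gives

$$\sum_j\frac{Z_j(\sigma)}{Z_j}\le K\qquad\text{for all }\sigma\in\bigcup_l\mathcal F_l. \tag{14}$$

So $Z$ lies in the face of $Q$ cut out by the supporting hyperplane $\{z:\sum_jz_j/Z_j=K\}$. This face has dimension at most $K-1$. By Carathéodory's theorem, $Z$ is a convex combination of at most $K$ points $Z(\sigma)$.

Each of these fillings uses at most one type from $\{1,\dots,K+1\}$, so some $i\le K+1$ is used by none. Their mixture is a fractional filling with denominators $Z$ and types in $S=\{1,\dots,K+1,b\}\setminus\{i\}$.

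Take $\mathcal J=[K]$. Applying (14) to constant fillings gives $\bar w_{jl}\le KZ_j\le DZ_j$ for $l\in S$. Next apply (14) to the filling in $\mathcal F_i$ that selects, at each $t$, the type in $\{i,b\}$ with larger $\sum_jw_j(l,t)/Z_j$. This gives the second condition in (12) with $N=K$. Lemmas C.1 and A.1 prove the bound; the proof of Lemma A.1 allows positional values.

If $K=D-1$, repeat the argument with $Q$ generated by the $K+1$ constant fillings. Again some type $i$ is unused. Let $S=[D]\setminus\{i\}$ and choose any $b\ne i$. The first condition in (12) follows as before. Bounding the maximum over $\{i,b\}$ by the sum gives the second with $N=2K$. □

**Part (b).** Partition the positions into at most $K$ nonempty blocks of size at most $\lceil T/K\rceil$. Give each block a read with score $0$ inside it, score $-B$ outside it, and one-hot type values. Each token has mass at least $1/(\lceil T/K\rceil+Te^{-B})$ in the read of its block. Apply Lemma A.2 to $\min_i\max_jz_{ji}$ and let $B\to\infty$. The limit formula follows from part (a), since $T'/T\to1$. □

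**Part (c).** Fix $e>0$. For $K=1$, we have $C\ge T$, so the uniform read of Appendix B suffices. For $K\ge2$, the grid reads in the large-difference step of Appendix B give (10) when $\delta\ge34\rho$. That step needs only $K\ge2$ and uses at most $K/2$ reads.

Add at most $\lfloor K/2\rfloor$ block reads, with blocks of size at most $\lceil T/\lfloor K/2\rfloor\rceil\le1+3T/K$. Take $B=\log T$, and use one-hot values for cells of side at most $e$. By (∗), these reads separate every pair with $\delta>2e$ by at least $1/(2+3T/K)$. For $\delta\le\min\{1,34\rho\}$,

$$\delta(2+3T/K)\le2+102\rho T/K\le C.$$

Thus (10) holds for all pairs.

For the converse, the packing argument of Appendix B gives $K+2$ prototypes with $\gamma\ge(K+1)^{-2/d}/18\ge\rho/72$. The assumption on $T$ gives $T'\ge T/2$. By part (a), the error is at least $\frac12(\rho/72-2CK/T)\ge\rho/288$. □

## D Grouped faults: lower bounds and attainment

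**Neutralizing $q-1$ heads.** The adversary can remove the contribution of any $q-1$ heads to the distance between the memories of a hiding pair. With erasures, it erases those heads on both inputs. With corruptions, it divides them into two groups of at most $s$ heads. On $X^+$ it overwrites the first group with the outputs for $X^-$, and on $X^-$ it overwrites the second group with the outputs for $X^+$.

Hence Lemma A.1 remains valid under faults if its mass condition fails on at most $q-1$ reads. If $h<q$, the same attack forces error at least $\gamma/2$.

**Theorem 3.4(a).** Work with the first $D'=\lfloor K/q\rfloor+1$ types. The hypotheses give $2\le D'\le D$ and $K/D'<q$. Put $w_{jl}=e^{s_j(a_l)}$, and consider the transportation dual potential

$$\Phi(\theta)=\sum_{j=1}^K\max_{l\le D'}(\theta_l+\log w_{jl})-\frac K{D'}\sum_{l\le D'}\theta_l.$$

It is bounded below, because a maximum is at least an average. Being convex and piecewise linear, it attains its minimum at some $\theta$.

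Set $\alpha_l=e^{\theta_l}$. Let $U_i$ be the set of reads $j$ in which $i$ is the unique maximizer of $\alpha_lw_{jl}$. Lowering $\theta_i$ by a small $t>0$ changes $\Phi$ by $t(K/D'-|U_i|)$, which must be nonnegative. Hence $|U_i|\le q-1<K$.

Define $\tau_i$ as in (7), using only these $D'$ types and only the constraints $j\notin U_i$. Put $\tau=\min_i\tau_i>0$. We claim that $\tau\le g$.

For each $j\notin U_i$, choose a type $o_i(j)\ne i$ maximizing $\alpha_lw_{jl}$. Then

$$w_{ji}\le(\alpha_l/\alpha_i)\,w_{jl}\qquad\text{for }l=o_i(j). \tag{15}$$

If $\alpha_i$ is the largest of the $\alpha_l$, then (15) shows that the choice $c_l=1$ for all $l\ne i$ is feasible. Thus $\tau\le D'-1\le K/q$.

For the other bound, take dual vectors $y_i$ satisfying (8) and vanishing on $U_i$. The entries $P_{ij}=y_{ij}w_{ji}$ define probability vectors. For $i\ne l$,

$$\langle P_i,P_l\rangle=\sum_j(y_{ij}w_{jl})(y_{lj}w_{ji})\le\tau^{-2}.$$

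By (15) and (8), $P_i$ puts mass at most $\alpha_l/(\alpha_i\tau)$ on the reads with $o_i(j)=l$. Therefore

$$\|P_i\|_2^2\le\tau^{-2}\sum_{l\ne i}\alpha_l^2/\alpha_i^2.$$

Let $\nu_i=\alpha_i^2/\sum_l\alpha_l^2$. Since $\sum_i\nu_iP_i$ is a probability vector in $\mathbb R^K$,

$$\frac1K\le\Big\|\sum_i\nu_iP_i\Big\|_2^2\le2\tau^{-2}\sum_i\sum_{l\ne i}\nu_i\nu_l\le2\tau^{-2}.$$

So $\tau\le\sqrt{2K}$, which proves the claim.

Take a cover of cost $\tau$ for the corresponding type $i$, and extend it by zeros to the remaining types. Add one to any coefficient $c_b$ with $b\ne i$. Apply Lemma A.4 with $B=g+1$. Outside $U_i$, an appended $a_i$ or $a_b$ has mass at most $1/(1+(T-D+1)/(g+1))$. Neutralizing the heads that meet $U_i$ completes the proof. □

**Theorem 3.4(b).** Put $u=1+400T\log D/(g\log g)$, and note that $4\le g<D$. All reads use one-hot type values, except that unused reads have value zero. We arrange that every type present in the input has mass at least $1/u$ in reads belonging to $q$ distinct heads.

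If $g<32$, then $u\ge T$, and one uniform read per head does this. Otherwise choose a prime $p\in(g/32,g/16]$. Then $p^2\le K$ and $p\le K/(16q)$. Set $m=\lfloor K/p^2\rfloor$ and $k=\lceil\log_pD\rceil$. Assign to the types distinct polynomials of degree less than $k$ over $\mathbb F_p$.

Form $n=mp\ge K/(2p)$ *columns* of $p$ reads each. Label the columns by elements of $\mathbb F_p$, using each element $m$ times, and index the reads within a column by $\mathbb F_p$. In a column labeled $x$, a type has weight one in the read indexed by the value of its polynomial at $x$. In the other reads it has a small weight $\eta>0$. Each type thus has $n$ reads of weight one, and two types share at most $m(k-1)$ of them.

List the reads column by column and divide the list into consecutive heads. A head meets at most $R/p+2$ columns. Since $h\ge8q$, any $q-1$ heads meet at most

$$\frac{qR}{p}+2q\le\frac K{8p}+\frac K{8p}\le\frac n2$$

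columns. Outside these heads, a present type $i$ therefore has at least $n/2$ reads of weight one. By averaging, in one of them the tokens of other types have total weight at most

$$\frac{m(k-1)T}{n/2}+\eta T=\Big(\frac{2(k-1)}p+\eta\Big)T.$$

Since $g<32p\le p^6$, we have $2(k-1)/p\le384\log D/(g\log g)$. For small enough $\eta$, type $i$ has mass at least $1/u$ in that read. Such a read exists outside every set of $q-1$ heads, so at least $q$ heads contain one.

For each head and type, take the largest coordinate of that type among the head's reads. Under erasures, take the maximum of these numbers over surviving heads. Under corruptions, take the $(s+1)$st largest over all heads. After any allowed fault, the result is zero for an absent type and at least $1/u$ for a present type. Its minimum over types is 1-Lipschitz, so Lemma A.2 applies. □

**Theorem 3.4(c).** Use the capped weights of Appendix C. Let each read select one type maximizing $\bar w_{jl}$. Since $K<qD$, some type $i$ is selected by at most $q-1$ reads. Let $\mathcal J$ consist of the other reads. It is nonempty because $K\ge q$.

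Take the fractional filling that is uniform on $S=[D]\setminus\{i\}$ at every position. For $j\in\mathcal J$, the selected type lies in $S$, so $\bar w_{jl}\le(D-1)Z_j$ for every type $l$. Hence (12) holds with $N=2KD$ and any $b\ne i$. Apply Lemma C.1, and neutralize the heads containing reads outside $\mathcal J$. □

**Corollary 3.5.** If $h<q$, the error is at least $\gamma/2$. If $h\ge q$ and $hR<qD$, Theorem 3.4(c) and $C_T=o(T)$ give $\liminf_T\mathcal E_T\ge\gamma/2$.

Conversely, suppose $h\ge q$ and $hR\ge qD$. We use the cyclic replication of Anonymous (2027). For $0\le\ell<q$, place copy $\ell$ of type $i$ in head $(qi+\ell)\bmod h$. The copies of one type lie in distinct heads, and each head receives at most $\lceil qD/h\rceil\le R$ copies.

Give each copy the score $-\beta f_i$ and the scalar value $f_i$. By the entropy estimate in Lemma B.1, an honest copy lies in the interval

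$$\Big[\min_tf_i(x_t),\ \min_tf_i(x_t)+\frac{\log T}{\beta}\Big].$$

Under erasures, any surviving copy lies in this interval. Under corruptions, so does the median of the $2s+1$ copies. The maximum of these estimates over $i$ is a 1-Lipschitz decoder. With $\beta=(\log T)/\varepsilon$, its error is at most $\varepsilon$. □
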